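# Separation Below the Exact Penalty Threshold: a Pólya Dichotomy for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how small the penalty parameter $C$ of a support vector machine (SVM) can be while its solution still separates the training data. We consider $l$ random vectors in $R^n$, for example standard Gaussian vectors labeled by a hyperplane through the origin. The linear penalty then becomes exact at a parameter of order $l^2$. First, for every penalty $\sum_i\xi_i^p$ with $p\ge1$, the smallest separating parameter has order $l^2$ when $n\ge3$, and order $1/l$ when $n=1$. Second, in the plane the formulations differ. For $p>1$ the order is still $l^2$, but for $p=1$ it is $l^\beta$ with a random exponent $\beta$, asymptotically uniform on $[-1,2]$. The reason is that the optimality condition describes a random walk, and separation requires this walk to return to the origin.

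## 1 Introduction

Let $x_1,\dots,x_l\in R^n$ be linearly separable training vectors with labels $y_i\in\{1,-1\}$. The maximal margin hyperplane solves

$$(P_0)\qquad \min\ \tfrac12w^Tw\quad\text{s.t.}\quad y_i(w^Tx_i+b)\ge1,\quad i=1,\dots,l.$$

Following Cortes and Vapnik (1995), one usually solves a penalized problem instead, with $C>0$ and $p\ge1$:

$$(P_C^p)\qquad \min\ \tfrac12w^Tw+\frac Cp\sum_{i=1}^l\xi_i^p\quad\text{s.t.}\quad y_i(w^Tx_i+b)\ge1-\xi_i,\quad \xi_i\ge0.$$

Lin (2001) compared $p=1$ and $p=2$. For $p=1$, the optimal $w$ is that of $(P_0)$ exactly when $C$ is at least

$$C^*\equiv\min\{\max_i\alpha_i\mid\alpha\text{ solves the dual of }(P_0)\}.$$

For $p=2$, in general it only converges to that of $(P_0)$ as $C\to\infty$. Lin also gave a three-point example in which the separating hyperplane survives below $C^*$ and then moves away.

This example suggests asking how far below $C^*$ the data can still be separated. We call an optimal solution of $(P_C^p)$ *separating* if $y_i(w^Tx_i+b)>0$ for all $i$. We call $C$ separating if it has such a solution, and define

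$$C_{\rm sep}\equiv\inf\{C>0\mid C\text{ is separating}\}.$$

We determine $C_{\rm sep}$ for random data, with $n$ and $p$ fixed and $l\to\infty$. The $x_i$ are independent copies of $x=(t,z)\in R\times R^{n-1}$, with label $y=\operatorname{sign}t$. We assume:

- **(A1)** $t$ and $z$ are independent, $|x|$ has finite moments of all orders, and $z$ has a nonsingular covariance matrix if $n\ge2$.
- **(A2)** $t$ has a bounded density $f$, continuous and positive at $0$.
- **(A3)** $f$ is even.

As the SVM commutes with rigid motions, this covers standard Gaussian data labeled by any hyperplane through the origin. It also covers uniform data on a box cut in half parallel to a face.

We write $X_l\asymp a_l$ if $X_l/a_l$ and $a_l/X_l$ are both bounded in probability. We show that $C^*\asymp l^2$ in every dimension, and that $C_{\rm sep}$ behaves as follows.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
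| $p=1$ | $\asymp1/l$ | $l^\beta$, with $\beta$ asymptotically uniform on $[-1,2]$ | $\asymp l^2$ |
| $p>1$ | $\asymp1/l$ | $\asymp l^2$ | $\asymp l^2$ |

Thus in the plane the exact penalty is the only one of the family that separates the data far below $C^*$. In this case we also find the limiting law of all the separating exponents, which is a Poisson process. In particular, separation is gained and lost many times as $C$ grows.

The closest earlier results are deterministic thresholds. Besides Lin's $C^*$, there is the bound $C^*\le2/\Delta^2$ of Carmichael and Marron (2017), where $\Delta$ is the distance between the convex hulls of the classes. For our data these give only an upper bound of order $l^2$ on $C_{\rm sep}$. Hastie et al. (2004) compute the whole solution path, and Gärtner et al. (2012) show that it can have exponentially many pieces.

For random data, see Koo et al. (2008) in fixed dimension, and Kammoun and Alouini (2020) and the replica calculations of Risau-Gusman and Gordon (2001) in high dimension. These works describe one value of $C$ at a time, whereas $C_{\rm sep}$ is determined by exceptional values that depend on the sample. We know of no earlier result on its order or its limiting law.

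In Section 2, we relate the optimality condition to a random walk. The first row of the table then reflects the theorem of Pólya (1921) that random walks are recurrent only for $n\le2$. Section 3 treats the transient cases and Section 4 the recurrent ones. Section 5 concludes.

## 2 Optimality Conditions and a Random Walk

Define $s\equiv|t|$ and $v\equiv y\,(z,1)\in R^n$. Writing $(w,b)=(w_1,u)$ with $u\in R^n$, we have

$$y_i(w^Tx_i+b)=w_1s_i+u^Tv_i.$$

The vector $v$ is symmetric, is independent of $s$, has a nonsingular covariance matrix, and satisfies $|v|\ge1$. The distribution function $F$ of $s$ is Lipschitz, and $F(h)\ge\min(h,1)/c$ for $h\ge0$. Here and below, $c$ denotes positive constants independent of $l$.

Order the data so that $s_{(1)}<\dots<s_{(l)}$, and let $v_{(i)}$ be the vector attached to $s_{(i)}$. Then

$$S_k\equiv v_{(1)}+\dots+v_{(k)}$$

is a random walk with i.i.d. steps, independent of the $s_{(i)}$. We extend it to all $k$ by adding further independent steps.

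The support of $v$ contains $n$ linearly independent vectors and their negatives. Taking small balls around them, we obtain sets $B_1,\dots,B_{2n}$ of positive probability and a number $\kappa>0$ such that

$$\text{for every }u\in R^n\text{ there is a }j\text{ with }u^Tv\le-\kappa|u|\text{ for all }v\in B_j.\tag{2.1}$$

For $K\ge1$, let $E_K$ be the event that

- (a) $s_i>|v_i|/(Kl)$ for all $i$;
- (b) each $B_j$ contains some $v_i$ with $s_i\le\kappa K/l$;
- (c) $\sum_is_i\le Kl$.

The first lemma locates all separating hyperplanes.

**Lemma 2.1** *We have $\lim_{K\to\infty}\liminf_{l\to\infty}P(E_K)=1$. On $E_K$, every $(w,b)$ that separates the data has the form*

$$(w,b)=\lambda(1,\theta),\qquad\lambda>0,\quad|\theta|<K/l.$$

*Moreover, on $E_K$ the solution $w^*$ of $(P_0)$ has $w_1^*\ge l/(\kappa K)$, and we have $C^*\le K^2l^2$ and $C_{\rm sep}\le pK^2l^2/2$.*

**Proof.** For large $l$, conditions (a), (b) and (c) fail with probabilities at most $c/K$, $2ne^{-K/c}$ and $c/K$, with $c$ independent of $K$.

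Let $(w_1,u)$ separate the data. By (2.1) and (b), there is an $i$ with $s_i\le\kappa K/l$ and

$$0<y_i(w^Tx_i+b)\le w_1s_i-\kappa|u|.$$

Hence $w_1>0$ and $|u|<w_1K/l$. For the solution of $(P_0)$ the middle term is at least $1$, which gives the bound on $w_1^*$.

By (a), the point $(Kl,0,\dots,0)$ is feasible for $(P_0)$, so $|w^*|\le Kl$. Dual solutions satisfy $\sum_i\alpha_i=|w^*|^2$, so $C^*\le K^2l^2$. Comparing objective values, any solution of $(P_C^p)$ has $(C/p)\max_i\xi_i^p\le K^2l^2/2$. Thus every $C>pK^2l^2/2$ is separating. $\square$

From now on constants may depend on $K$. Define

$$g(u)=1\ \ (u\le0),\qquad g(u)=(1-u)^{p-1}\ \ (0<u\le1),\qquad g(u)=0\ \ (u>1),$$

with $0^0=1$. Write the multipliers of $(P_C^p)$ as $Ca_i$. By the KKT condition, a separating pair $\lambda(1,\theta)$ is optimal if and only if

$$\frac1C=\frac1\lambda\sum_ia_is_i,\qquad\sum_ia_iv_i=(\theta_1,\dots,\theta_{n-1},0)\sum_ia_is_i.\tag{2.2}$$

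Here $a_i=g(\lambda(s_i+\theta^Tv_i))$, except that for $p=1$ any $a_i\in[0,1]$ may be chosen when the argument equals $1$. On $E_K$, every separating solution therefore satisfies

$$\Big|\sum_ia_iv_i\Big|\le K^2.\tag{2.3}$$

Since $\theta$ is small, we compare this sum with its value at $\theta=0$. For $\lambda\ge0$ put

$$G(\lambda)\equiv\sum_ig(\lambda s_i)v_i,\qquad m(\lambda)\equiv l\,E\,g(\lambda s).$$

The function $m$ is continuous and nonincreasing. For $p=1$ we have $G(\lambda)=S_k$ with $k=\#\{i\mid\lambda s_i\le1\}$. For $p>1$, $G(\lambda)$ is a weighted average of the $S_k$.

We will use an elementary moment bound. Let $Y_1,\dots,Y_l$ be i.i.d. with $E|Y_1|^q\le c_q/l$ for all integers $q\ge1$. Then every moment of $|\sum_iY_i|$ is bounded in terms of the $c_q$ alone. For centered $Y_i$, the condition is needed only for $q\ge2$. To see this, expand an even power of each coordinate and group the terms according to which indices coincide.

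The next lemma uses the bracketing method of empirical process theory (van der Vaart and Wellner 1996).

**Lemma 2.2** *Let $0\le\mu\le\mu'$ and $m(\mu)-m(\mu')\le1$. There is a random variable $D$, with every moment bounded independently of $l,\mu,\mu'$, with the following property. On $E_K$, if some separating solution has $\lambda\in[\mu,\mu']$, then $|G(\mu)|\le K^2+D$.*

**Proof.** Put $\delta_i=K|v_i|/l$ and

$$D=\sum_i|v_i|\,\big[g(\mu(s_i-\delta_i))-g(\mu'(s_i+\delta_i))\big].$$

Since $|\theta^Tv_i|<\delta_i$, both $a_i$ and $g(\mu s_i)$ lie between the two values of $g$ in the bracket. Hence (2.3) gives the inequality.

If $\chi:R\to[0,1]$ is monotone, then $\int|\chi(u+\delta)-\chi(u)|\,du\le\delta$. As $s$ has a bounded density, the conditional mean of the bracket given $v_i$ is at most $1/l+c\delta_i$. The bracket lies in $[0,1]$, so the $q$th moment of each term of $D$ is at most $c_q/l$. The moment bound now applies. $\square$

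## 3 Transient Cases

Here we show that $G$ avoids the origin unless $\lambda$ has order at least $l$. For $n\ge3$ this is the transience of the walk. For $n=2$ and $p>1$ it holds because averaging makes $G$ move more slowly than the walk.

Divide the range of $\lambda$ into the intervals $\Lambda_0=[0,1]$ and $\Lambda_j=[2^{j-1},2^j]$, $j\ge1$.

**Lemma 3.1** *Suppose that $n\ge3$, or that $n=2$ and $p>1$. There are $c,\delta>0$ such that, for every $j$ with $M\equiv2^{-j}l\ge1$,*

$$P(E_K\text{ holds and some separating solution has }\lambda\in\Lambda_j)\le cM^{-\delta}.$$

**Proof.** Put $\gamma=\min(p-1,1)$ and $\eta=\gamma/4$. By the hypothesis, we can choose $\delta\in(0,1]$ with

$$(n+1)\delta\le n/2+\eta-1.\tag{3.1}$$

On $\Lambda_j$ we have $m\le cM$. Hence there is a partition $T$ of $\Lambda_j$, with at most $cM^{1-\eta}$ points, whose neighboring points $\nu<\nu'$ satisfy

$$m(\nu)-m(\nu')\le M^\eta,\qquad\nu'-\nu\le2^jM^{\eta-1}.$$

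Refine it to a partition $T'$, with at most $cM$ points, such that $m$ changes by at most $1$ between neighbors.

For $\mu\in T'$, let $\nu$ be the largest point of $T$ not exceeding $\mu$, and define

$$H(\mu)=\sum_i\big[g(\nu s_i)-g(\mu s_i)\big]\,1\{s_i\le2^{1-j}\sqrt M\}\,v_i.$$

If $j\ge1$, the indicator has no effect, so $H(\mu)=G(\nu)-G(\mu)$. If $j=0$, the same holds for all $\mu$ unless $\max_is_i>2\sqrt l$, which has probability at most $c/l=c/M$.

The coefficient of $v_i$ in $H(\mu)$ is nonnegative and has mean at most $M^\eta/l$. It is also at most $cM^{-\eta}$. This is trivial for $p=1$. For $p>1$, the function $g$ is Hölder continuous with exponent $\gamma$, so the coefficient is at most $c(M^{\eta-1/2})^\gamma\le cM^{-\gamma/4}$.

Thus the terms of $H(\mu)$ are centered and have $q$th moments at most $c_q/l$ for $q\ge2$. It follows that all moments of $|H(\mu)|$ are bounded.

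Apply Markov's inequality with a high moment, and take a union bound over $T'$. Outside an event of probability $c/M$, every $|H(\mu)|$ is at most $M^\delta$, and so is the variable $D$ of Lemma 2.2 for every pair of neighbors in $T'$. A separating solution with $\lambda\in\Lambda_j$ then forces

$$|G(\nu)|\le(K^2+2)M^\delta\quad\text{for some }\nu\in T.\tag{3.2}$$

To bound the probability of (3.2), we use the inequality of Esseen (1966). For any random vector $X\in R^n$ and any $\rho>0$,

$$P(|X|\le\rho)\le c_n\rho^n\int_{|u|\le1/\rho}\big|E\,e^{iu^TX}\big|\,du.$$

For small $|u|$ we have $0\le E\,e^{iu^Tv}\le1-|u|^2/c$. Also,

$$l\,E\,g(\nu s)^2\ge l\,g(1/2)^2F(2^{-j-1})\ge M/c.$$

So in a fixed neighborhood of $0$, the characteristic function of $G(\nu)$ lies between $0$ and $\exp(-M|u|^2/c)$. Therefore $P(|G(\nu)|\le\rho)\le c\rho^nM^{-n/2}$ for all $\rho\ge1$. The probability of (3.2) is then at most $cM^{1-\eta+n\delta-n/2}$, and (3.1) completes the proof. $\square$

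**Theorem 3.2** *For every $n$, $C^*\asymp l^2$. If $n\ge3$, or if $n=2$ and $p>1$, then also $C_{\rm sep}\asymp l^2$.*

**Proof.** The upper bounds are in Lemma 2.1. For the lower bounds, fix $K$ and $A$, and consider on $E_K$ a separating solution with $\lambda\ge l/A$. It has $a_i=0$ unless $s_i\le(A+K|v_i|)/l$. By (2.2),

$$\frac1C\le\frac Al\sum_is_i\,1\{s_i\le(A+K|v_i|)/l\}.\tag{3.3}$$

The right side does not depend on the solution, and its mean is $O(l^{-2})$.

The solution of $(P_0)$ is a separating solution of $(P^1_{C^*})$ with $\lambda\ge l/(\kappa K)$. Hence (3.3) gives the lower bound on $C^*$.

For $C_{\rm sep}$, take $A\ge2$ and sum Lemma 3.1 over all $j$ with $2^{-j}l\ge A/2$. For large $l$, these intervals cover $[0,l/A]$. So on $E_K$, outside an event of probability $cA^{-\delta}$, inequality (3.3) holds for every separating solution. It remains to take first $K$ and then $A$ large. $\square$

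## 4 Recurrent Cases

In this section, *with high probability* means with probability tending to $1$. We realize the order statistics as $s_{(i)}=F^{-1}(\Gamma_i/\Gamma_{l+1})$, where the $\Gamma_i$ are partial sums of i.i.d. standard exponential variables, independent of the walk. We also write $g(u)=P(U\ge u)$ for an auxiliary random variable $U\in(0,1]$.

For $p=1$, we call $k=\#\{i\mid\lambda s_i\le1\}$ the *index* of a separating solution. The following lemma shows that the walk is near the origin at time $k$, and that $C$ is about $l^2/k^3$.

**Lemma 4.1** *There is a sequence of integers $R=R_l\to\infty$, with $R=l^{o(1)}$, such that with high probability*

$$\frac{i}{Rl}\le s_{(i)}\le\frac{Ri}{l},\qquad i=1,\dots,l.\tag{4.1}$$

*On $E_K$, outside an event of probability $o(1)$, every separating solution satisfies $|G(\lambda)|\le R$. If $p=1$ and its index is $k$, it also satisfies $a_{(i)}=1$ for $i\le k-R$, $a_{(i)}=0$ for $i>k+R$, and*

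$$C\le\frac{l^{2+o(1)}}{k^3}\ \text{ if }k\ge2R,\qquad C\ge\frac{l^{2-o(1)}}{(k+R)^3}\ \text{ if }k<l.\tag{4.2}$$

**Proof.** By (A1), there is a sequence $r=l^{o(1)}$, with $r\ge2\log l$, such that with high probability all $s_i$ and $|v_i|$ are at most $r$. The probability that some interval $[j/l,(j+1)/l)$ contains $q$ of the $s_i$ is at most $lc^q/q!$. Hence with high probability every interval of length $1/l$ contains at most $r$ of them. Put $R=\lceil r^4\rceil$.

Almost surely $\Gamma_i/i$ is bounded away from $0$ and $\infty$. Since $F(h)/c\le h\le crF(h)$ for $0\le h\le r$, this gives (4.1).

Let $\delta=Kr/l$, so that $|\theta^Tv_i|<\delta$. Then

$$\sum_i|a_i-g(\lambda s_i)|\le E_U\,\#\{i\mid|s_i-U/\lambda|\le\delta\}\le(2Kr+1)r.$$

Together with (2.3), this gives $|G(\lambda)|\le R$ for large $l$.

For $p=1$, we can have $a_i\ne g(\lambda s_i)$ only if $|s_i-1/\lambda|\le\delta$. At most $R$ of the $s_i$ lie in this interval, which proves the claim about the $a_{(i)}$. Finally, (4.2) follows from (2.2), (4.1) and $s_{(k)}\le1/\lambda<s_{(k+1)}$. $\square$

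Next we need the return probabilities of a planar walk. Estimates of this kind are due to Spitzer (1958) for Brownian motion and to Erdős and Taylor (1960) for the simple random walk. We prove the version we need by the Lyapunov function method of Lamperti (1960). By an *interval set* we mean a finite union of disjoint compact intervals of positive length.

**Lemma 4.2** *Let $n=2$. There is a constant $R_0$ such that, for every sequence $R_0\le\rho_l=l^{o(1)}$ and every interval set $J\subset(0,\infty)$,*

$$P\big(|S_k|>\rho_l\text{ whenever }\log_lk\in J\big)\to\exp\Big(-\int_J\frac{du}u\Big).$$

**Proof.** The limit does not depend on $\rho_l$, so we may change coordinates linearly and assume that $v$ has identity covariance. Let $\psi(x)=\log\max(|x|,1)$ and $\psi_\pm=\psi\pm e^{-\psi/2}$. Use Taylor's formula on $\{|v|\le|x|/2\}$ and the moments of $v$ on the complement. As $|x|\to\infty$, this gives

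$$E\,\psi_\pm(x+v)-\psi_\pm(x)=\pm\tfrac18|x|^{-5/2}+O(|x|^{-3}).$$

So outside a ball of some radius $R_0\ge2$, $\psi_+(S_k)$ is a submartingale and $\psi_-(S_k)$ is a supermartingale.

Start the walk at $x$, where $R_0\le\rho<|x|<L$, and let $\sigma$ be its exit time from the annulus $\rho<|\cdot|<L$. By the central limit theorem, every block of $\lceil L^2\rceil$ steps causes an exit with probability at least $1/c$. Thus $E\sigma\le cL^2$. By Wald's identity, the length $V$ of the largest step up to time $\sigma$ has $EV^2\le cL^2$.

Up to time $\sigma$ we have $\psi(S_k)\le\log L+V/L$. Optional stopping therefore applies and gives $|E\psi(S_\sigma)-\psi(x)|\le1$. Since $EV/L\le c$, we obtain

$$P_x(|S_\sigma|\ge L)=\frac{\log|x|+O(\log\rho)}{\log L}.\tag{4.3}$$

Let $[u_1,u_2]$ be a component of $J$, and put $k_0=\lceil l^{u_1}\rceil$. By the central limit theorem, $\log_l|S_{k_0}|\to u_1/2$ in probability. Apply (4.3) from time $k_0$, with $\rho=\rho_l$ and $L=l^{u/2}$, where $u>u_1$. The conditional probability of an outward exit tends to $u_1/u$.

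If $u<u_2$, the walk leaves the annulus before time $l^{u_2}$ with high probability, because $E\sigma\le cl^u$. If $u>u_2$, then with high probability it does not reach radius $L$ by that time, by Kolmogorov's inequality. Now let $u\to u_2$ from both sides. Given the first $k_0$ steps, the probability of avoiding the ball during $[l^{u_1},l^{u_2}]$ tends in probability to $u_1/u_2$. Conditioning successively on the components of $J$ proves the lemma. $\square$

A return of the walk is necessary for separation. The next lemma shows that a return followed by a suitable cluster of points is sufficient.

Let $n=2$, and fix a multiple $N$ of $4$ with $N\kappa/4\ge R_0+2$. We call $k\le l-N$ *good* if

- (i) $|S_k|\le R_0+1$;
- (ii) each of $B_1,\dots,B_4$ contains at least $N/4$ of the vectors $v_{(k+1)},\dots,v_{(k+N)}$;
- (iii) $s_{(k+N)}-s_{(k)}\le1/(NKl)$.

**Lemma 4.3** *Let $n=2$ and $p=1$. On $E_K$, every good $k$ with $s_{(k)}\ge\kappa K/l$ is the index of a separating solution.*

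**Proof.** The optimal vector $w_C$ minimizes $\frac12|w|^2+C\Psi(w)$, where

$$\Psi(w)=\min_b\sum_i\big(1-y_i(w^Tx_i+b)\big)_+$$

is convex and $0\le\Psi(w_C)\le\Psi(0)\le l$. Adding the strong convexity inequalities for $C$ and $C'$ gives $|w_C-w_{C'}|^2\le l|C-C'|$. So the first coordinate of $w_C$ varies continuously, from $0$ as $C\to0$ to $w_1^*\ge l/(\kappa K)$ at $C=C^*$.

Put $h=s_{(k)}$. By the intermediate value theorem, some $C>0$ has a solution of the form $(w,b)=(1,\theta)/h$. We show that it separates the data. Define

$$\Phi(\theta)=\sum_i(h-s_i-\theta^Tv_i)_+.$$

The objective value of the solution is $(1+\theta_1^2)/(2h^2)+C\Phi(\theta)/h$. Comparing with $\theta=0$ gives $\Phi(\theta)\le\Phi(0)$.

On the other hand, consider the contribution of the $i$th ordered point to $\Phi(\theta)-\Phi(0)$.

- For $i\le k$, it is at least $-\theta^Tv_{(i)}$.
- For $k<i\le k+N$, it is at least $(-\theta^Tv_{(i)})_+-(s_{(i)}-h)$.
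- For $i>k+N$, it is nonnegative.

By (2.1) and (i)–(iii),

$$0\ge\Phi(\theta)-\Phi(0)\ge-(R_0+1)|\theta|+\frac{N\kappa}4|\theta|-\frac1{Kl}\ge|\theta|-\frac1{Kl}.$$

Condition (a) of $E_K$ now gives $s_i+\theta^Tv_i>0$ for all $i$. $\square$

We can now prove the main result.

**Theorem 4.4** *Let $n=2$ and $p=1$. For every interval set $I\subset(-1,2)$,*

$$P(\text{no separating }C\text{ has }\log_lC\in I)\to\exp\Big(-\int_I\frac{d\beta}{2-\beta}\Big).\tag{4.4}$$

*Moreover, $\log_lC_{\rm sep}$ converges in distribution to the uniform law on $[-1,2]$.*

**Proof.** Put $J=\{(2-\beta)/3\mid\beta\in I\}\subset(0,1)$, so that $\int_Jdu/u=\int_Id\beta/(2-\beta)$. Let $J^+$ and $J^-$ be obtained by moving each endpoint of $J$ outward, respectively inward, by a small $\delta>0$. Fix $K$. The two implications below hold on $E_K$, outside events of probability $o(1)$.

First suppose that some separating $C$ has $\log_lC\in I$. By Lemma 4.1, the index $k$ of its solution satisfies $|S_k|\le R$ and $\log_lk\in J^+$.

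Conversely, suppose that the walk visits the ball of radius $R_0$ at a time whose logarithm to base $l$ lies in $J^-$. Let $\tau$ be the first such time. We show that a good $k$ follows shortly after $\tau$.

The density of $s$ is at least $f(0)$ near $0$, and $\Gamma_{l+1}\ge l/2$ with high probability. So, with high probability,

$$s_{(k+N)}-s_{(k)}\le\frac{2(\Gamma_{k+N}-\Gamma_k)}{f(0)\,l}\qquad\text{for all }k\le l^{\max J}.$$

For these $k$, conditions (ii) and (iii) follow from the event

$$Z_k=\big\{\text{(ii) holds and }\Gamma_{k+N}-\Gamma_k\le f(0)/(2NK)\big\}.$$

This event has a fixed positive probability. It depends only on terms $k+1,\dots,k+N$ of the i.i.d. sequence $(v_{(i)},\Gamma_i-\Gamma_{i-1})$.

A centered planar walk with finite variance returns infinitely often to every neighborhood of its starting point (Chung and Fuchs 1951). Test $Z_k$ at successive times $k\ge\tau$ with $|S_k-S_\tau|\le1$, taken at least $N$ steps apart. By the strong Markov property these trials are independent. The delay from $\tau$ to the first success is almost surely finite, and its law does not depend on $l$.

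We thus obtain a good $k$ with $\log_lk=\log_l\tau+o(1)$. It has $s_{(k)}\ge\kappa K/l$ by (4.1). By Lemma 4.3 and (4.2), there is a separating $C$ with

$$\log_lC=2-3\log_l\tau+o(1)\in I.$$

Apply Lemma 4.2 to $J^+$ with radius $R$, and to $J^-$ with radius $R_0$. Letting $\delta\to0$ and $K\to\infty$ proves (4.4).

For $-1<\beta<2$, the same two implications apply to the event $\{C_{\rm sep}<l^\beta\}$. For the first, take $J=[(2-\beta)/3,1]$, since every index is at most $l$. For the second, exhaust $(-1,\beta)$ by compact intervals. Hence

$$P(C_{\rm sep}<l^\beta)\to1-\frac{2-\beta}3=\frac{1+\beta}3.\qquad\square$$

The right side of (4.4) is the avoidance probability of a Poisson process with intensity $d\beta/(2-\beta)$. So the small separating values are numerous but sparse.

**Corollary 4.5** *Let $n=2$ and $p=1$. For each fixed $\beta\in(-1,2)$, the probability that $C=l^\beta$ is separating tends to $0$. The number of connected components of the set of separating parameters tends to infinity in probability.*

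**Proof.** For the first claim, apply (4.4) to short intervals around $\beta$. For the second, note that the intensity has infinite mass near $2$. We can therefore choose any number of disjoint intervals whose masses are alternately very large and very small. With probability close to $1$, each interval of the first kind contains a separating exponent and no interval of the second kind does. $\square$

One may suspect that this behavior is caused by the symmetry (A3). The next theorem covers standard Gaussian data in the plane labeled by any line that misses the origin, after exchanging the labels if necessary. Only the left endpoint of the limiting law changes.

**Theorem 4.6** *Let $n=2$ and $p=1$. In place of (A3), assume that $f'(0)$ exists and is positive, and that $f(u)\ge f(-u)$ for all $u>0$. Then (4.4) holds for interval sets $I\subset(0,2)$, and $\log_lC_{\rm sep}$ converges in distribution to the uniform law on $[0,2]$.*

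**Proof.** Given all $s_i$ and $z_i$, the labels are independent with means $d(s_i)$, where

$$d(s)=\frac{f(s)-f(-s)}{f(s)+f(-s)}\ge0,\qquad d(s)\sim\frac{f'(0)}{f(0)}\,s\quad(s\to0).$$

We compare with the model that has the same $s_i$ and $z_i$ but fair labels. That model satisfies (A1)–(A3), and we take $B_j$, $\kappa$ and $R_0$ from it. Lemmas 2.1, 4.1 and 4.3 remain valid. The law of the labels enters their proofs only through (b), and both labels have conditional probability at least $1/4$ for small $s$.

By the law of large numbers for $\Gamma_i$, with high probability all $k$ with $\sqrt l\le k\le l^{0.9}$ satisfy

$$\sum_{i\le k}d(s_{(i)})^2\le\frac{ck^3}{l^2},\qquad\sum_{i\le k}d(s_{(i)})\ge\frac{k^2}{cl}.\tag{4.5}$$

The conditional likelihood ratio of the first $k$ labels, relative to fair labels, then has second moment

$$\prod_{i\le k}\big(1+d(s_{(i)})^2\big)\le\exp(ck^3/l^2).\tag{4.6}$$

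Fix a small $\delta>0$ and a large $A$, and consider three ranges of $k$.

For $k\le l^{2/3-\delta}$, (4.6) tends to $1$. The two models, restricted to these labels, are therefore within $o(1)$ in total variation. So the proof of Theorem 4.4 applies whenever $J\subset(0,2/3)$, which gives (4.4) for $I\subset(0,2)$.

For $l^{2/3-\delta}\le k\le Al^{2/3}$, consider the event that some $|S_k|\le R$. By Lemma 4.2, its probability under fair labels is $O(\delta)+o(1)$. By (4.6) and the Cauchy–Schwarz inequality, its true probability is at most $ce^{cA^3}\sqrt\delta+o(1)$.

For $Al^{2/3}\le k\le l$, the last coordinate of $S_k$ has conditional mean at least $\min(k,l^{0.9})^2/(cl)$, by (4.5) and $d\ge0$. By Kolmogorov's inequality, the probability that some $|S_k|\le R$ in a block $k_0\le k\le\min(2k_0,l)$ is at most $ck_0l^2/\min(k_0,l^{0.9})^4$. Summing over dyadic blocks gives $cA^{-3}+o(1)$.

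Let $l\to\infty$, then $\delta\to0$, then $A\to\infty$. The last two ranges become negligible. As at the end of the proof of Theorem 4.4, for $0<\beta<2$ we obtain

$$P(C_{\rm sep}<l^\beta)\to1-\frac{(2-\beta)/3}{2/3}=\frac\beta2.\qquad\square$$

Finally we return to (A1)–(A3) and consider the line, which is the setting of Lin's three-point example.

**Theorem 4.7** *If $n=1$, then $C_{\rm sep}\asymp1/l$ for every $p\ge1$. For $p=1$,*

$$l\,C_{\rm sep}\to\Big(F^{-1}(\zeta)\int_0^\zeta F^{-1}(u)\,du\Big)^{-1}$$

*in distribution, where $\zeta$ has the arcsine density $1/(\pi\sqrt{u(1-u)})$ on $(0,1)$. For uniform data on $[-1,1]$, the limit is $2/\zeta^3$.*

**Proof.** Now $v=y$, and $S_k$ is a simple random walk. Take $\theta=0$ in (2.2). If $\lambda>0$ and $G(\lambda)=0$, then

$$C=\lambda\Big/\sum_ig(\lambda s_i)s_i\tag{4.7}$$

is separating, provided the denominator is positive.

Let $p=1$. Let $k_0$ be the last $k\le l$ with $S_k=0$, and let $k_1\ge k_0$ be the last $k\le l$ with $|S_k|\le R$. By the arcsine law (Feller 1968, Chapter III), $k_0/l\to\zeta$ in distribution. By Donsker's theorem, $\limsup P(k_1\ge ul)$ is at most the probability that Brownian motion has a zero in $[u,1]$, which is $P(\zeta\ge u)$. Hence $k_1/l\to\zeta$ as well. In particular, $k_0\ge1$ and $k_1+R\le l$ with high probability.

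Put $\varphi(k)=s_{(k)}\sum_{i\le k}s_{(i)}$. By (4.7), (2.2) and Lemma 4.1, with high probability

$$\varphi(k_0)\le1/C_{\rm sep}\le\varphi(k_1+R).$$

If $k/l\to u\in(0,1)$ and $F^{-1}$ is continuous at $u$, then $\varphi(k)/l\to F^{-1}(u)\int_0^uF^{-1}$ in probability. Only countably many $u$ are excluded, and the walk is independent of the $s_{(i)}$. So both bounds, divided by $l$, converge in distribution to $F^{-1}(\zeta)\int_0^\zeta F^{-1}$.

Let $p>1$, so that $G$ is continuous. The finite-dimensional distributions of $G/\sqrt l$ converge to those of

$$X(\lambda)=\int_0^\infty g(\lambda u)\,dW(F(u)),$$

where $W$ is a Brownian motion. Each $X(\lambda)$ is a nondegenerate centered Gaussian variable, determined by $W$ on $[0,F(1/\lambda)]$. The event that $X(j)>0$ for infinitely many integers $j$ has probability at least $1/2$, and hence probability $1$ by Blumenthal's zero-one law. The same holds for $X(j)<0$.

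So for large $A$, with limiting probability close to $1$, $G$ changes sign and has a zero in $[1,A]$. By (4.7), $C_{\rm sep}\le A/\sum_ig(As_i)s_i$, which has order $1/l$.

For the lower bound, note that $G(0)-G(\lambda)=E_U\sum_iy_i1\{s_i>U/\lambda\}$. Doob's inequality gives

$$E\sup_{0<\lambda\le\delta}|G(\lambda)-G(0)|\le2\sqrt l\;E\sqrt{1-F(U/\delta)},$$

and the last expectation tends to $0$ with $\delta$. Also, $G(0)/\sqrt l$ is asymptotically standard normal. So for small $\delta$ and large $l$, with probability close to $1$, no $\lambda\le\delta$ has $|G(\lambda)|\le R$. By Lemma 4.1 and (2.2), on $E_K$ every separating $C$ then satisfies $1/C\le Kl/\delta$. $\square$

## 5 Conclusions

We have determined how far below the exact penalty threshold an SVM can still separate random data. In three or more dimensions, one gains at most a factor that is bounded in probability. On the line, one gains a factor of order $l^3$. In the plane, the distinction that Lin (2001) drew between the two standard formulations appears in a new form: the linear penalty gains a random power of $l$, while every higher power gains at most a bounded factor.

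The results concern the linear kernel in fixed dimension, and they assume that the coordinate normal to the true boundary is independent of the others. Without the symmetry (A3), we have treated only $n=2$ and $p=1$. Nonlinear kernels, where the corresponding walk takes values in a Hilbert space, remain open.

## References

Carmichael, I. and J. S. Marron (2017). Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767.

Chung, K. L. and W. H. J. Fuchs (1951). On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society 6*, 1–12.

Cortes, C. and V. Vapnik (1995). Support-vector networks. *Machine Learning 20*, 273–297.

Erdős, P. and S. J. Taylor (1960). Some problems concerning the structure of random walk paths. *Acta Mathematica Academiae Scientiarum Hungaricae 11*, 137–162.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 5*, 210–216.

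Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Volume I (Third ed.). New York: Wiley.

Gärtner, B., M. Jaggi, and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry 3*, 168–195.

Hastie, T., S. Rosset, R. Tibshirani, and J. Zhu (2004). The entire regularization path for the support vector machine. *Journal of Machine Learning Research 5*, 1391–1415.

Kammoun, A. and M.-S. Alouini (2020). On the precise error analysis of support vector machines. arXiv:2003.12972.

Koo, J.-Y., Y. Lee, Y. Kim, and C. Park (2008). A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research 9*, 1343–1368.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. *Journal of Mathematical Analysis and Applications 1*, 314–330.

Lin, C.-J. (2001). Formulations of support vector machines: a note from an optimization point of view. *Neural Computation 13*, 307–317.

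Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen 84*, 149–160.

Risau-Gusman, S. and M. B. Gordon (2001). Statistical mechanics of soft margin classifiers. arXiv:cond-mat/0102319.

Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Transactions of the American Mathematical Society 87*, 187–197.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer-Verlag.
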